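# Globally Optimal Road Alignment on Smooth Terrain: Arbitrary Order of Accuracy in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cheapest road between two points of a terrain when materials are hauled along the part already built. The price of a section then depends on the length preceding it, so exact dynamic programming needs an additional state variable. We show that for smooth data this variable does not raise the complexity exponent. Let $r\ge2$ be an integer. Suppose that the unit costs are bounded in $C^r$, the elevation is bounded in $C^{\max(r,3)}$, the delivery cost is nonnegative, the construction cost has a positive lower bound, and no region is forbidden. From $O(n^2)$ samples, our algorithm computes the optimal costs from all nodes of an $n\times n$ grid to a given destination with error $O(n^{-r})$, in $n^2\log^{O(1)}n$ operations on real numbers. For any node it also produces a road that is globally optimal to this accuracy. Neither uniqueness nor nondegeneracy of the optimum is required. A matching lower bound shows that the deterministic worst-case complexity of accuracy $\delta$ is $\delta^{-2/r}$ up to logarithms, and $\delta^{-d/r}$ in dimension $d$. The main tool is a nonlinear butterfly scheme that traces all extremals at a polylogarithmic average cost per extremal.

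**Keywords:** 3D road alignment; calculus of variations; global optimization; eikonal equation; butterfly algorithm; computational complexity

**MSC:** 49M05, 65K10, 65Y20

## 1. Introduction

A road or pipeline in a remote area often serves as the supply line for its own construction. A detour near the start then raises the price of every later section, because all materials must travel along it. The designer knows the relief and the unit prices at the nodes of a grid. Two questions arise: how close to the cheapest route can one get from these data, and how much computation does this take?

A variational model of this situation was introduced for flat ground in [2] and extended to a surface by Abbasov and Gorbunova [1]. They proposed a dynamic programming scheme with steps $\tau$ and $\tau^{1+\varepsilon}$, which takes $O(\tau^{-3-2\varepsilon})$ operations, and stated a convergence theorem without a rate. Their faster variant seeks only a local solution. Both methods keep one value per node and rely on parts of an optimal road being optimal. With delivery costs this property holds only in special cases (Remark 1).

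Without delivery costs, the optimal cost solves an eikonal equation. Fast marching [3, 4] and recent narrow band methods [5] solve its discretizations in nearly linear time. Higher-order marching methods are available [6], but the solution is not differentiable where optimal routes compete, which obstructs error estimates based on its smoothness. The analysis in [8], for example, removes the singularities from the domain. The multilevel method of [7] reaches accuracy $\delta$ for given endpoints in about $\delta^{-(d+1)/2}$ operations in typical smooth, nondegenerate cases. Dependence on an accumulated quantity is usually handled by adding a dimension to the state space, as in [9]. Vladimirsky [10] avoids this for a class of problems in which the accumulated quantity is itself the objective. That is not the case here.

We answer both questions for every integer smoothness $r\ge2$, under assumptions (2) below and without forbidden regions. In dimension $d$, the best worst-case error attainable deterministically from $N$ samples has order $N^{-r/d}$. This error is attained in $N\log^{O(1)}N$ operations, simultaneously for a whole grid of starting points (Theorems 2 and 3). For data given by trigonometric polynomials with bounded $C^2$ norms, the dependence on the accuracy is polylogarithmic (Theorem 1). The estimates hold at cut points and conjugate points as well. We know of no earlier proof of arbitrary order in the maximum norm at nearly linear cost, even for the eikonal equation with a point source. A method that treats the built length as just another $C^r$ variable cannot achieve these bounds (Proposition 1).

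We trace the extremals that end at the destination and select the cheapest, as wavefront construction does for rays [11]. The difficulty is that delivery costs give this family $d$ parameters instead of $d-1$. At resolution $h$ there are $h^{-d}$ extremals with $h^{-1}$ steps each, so the additional dimension reappears. We remove it by letting extremals share tables of the flow. Building a long step from two interpolated short ones is the idea of the phase flow method of Ying and Candès [12]. Balancing the step length against the resolution in other variables comes from butterfly algorithms [13, 14] and the fast Radon transform [15], which evaluate linear operators. What is new here is a version for a nonlinear flow, with a proof that only about $h^{-d}$ tables are ever needed.

Section 2 states the problem. Section 3 proves existence and describes the extremals. The scheme is presented in Section 4 and analyzed in Section 5. Section 6 contains the lower bounds.

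## 2. Problem statement and formalization

Let $x\in\mathbb R^d$, $d\ge2$, be the horizontal position. The setting of [1] is $d=2$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. The norm $\|f\|_{C^k}$ is the largest supremum over $\mathbb R^d$ of the moduli of the partial derivatives of order at most $k$.

The data are the elevation $\varphi$, the delivery cost $\alpha$ and the construction cost $\beta$. Lengths on the terrain are measured by
$$g=I+\nabla\varphi\,\nabla\varphi^T,\qquad |v|_g=(v^Tg\,v)^{1/2}.$$
A *road* is a Lipschitz curve $y:[0,T]\to\mathbb R^d$. Its cost is
$$J(y)=\int_0^T\bigl(\beta(y)+\sigma\,\alpha(y)\bigr)\dot\sigma\,dt,\qquad \sigma(t)=\int_0^t|\dot y|_g .\tag{1}$$
This does not depend on the parametrization. For graphs over the first coordinate it is the functional of [1]. We admit all roads, including those that turn back.

Fix a destination $b\in Q=[-1,1]^d$. For $a\in Q$, let $V(a)$ be the infimum of $J$ over roads from $a$ to $b$. For an integer $r\ge2$, the class $\mathcal F(r,B)$ consists of the data satisfying
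$$\alpha\ge0,\qquad\beta\ge1,\qquad \|\alpha\|_{C^r},\ \|\beta\|_{C^r},\ \|\varphi\|_{C^{\max(r,3)}}\le B.\tag{2}$$
Any positive lower bound for $\beta$ can be normalized to $1$.

It is convenient to allow general metrics too. We call $(g,\alpha,\beta)$ *regular* if $g$ is symmetric, $g\ge I$, $\alpha\ge0$, $\beta\ge1$, and $\alpha$, $\beta$ and the entries of $g$ have $C^2$ norms at most $B$. Data satisfying (2) are regular, with a larger $B$. Formula (1) gives the following property directly.

**(P)** For regular data and roads with bounded $T$ and bounded speed, the cost changes by $O(\eta)$ if $y$ and $\dot y$ are perturbed uniformly by $O(\eta)$, or if a segment of length $O(\eta)$ is attached at the start. Here $0<\eta\le1$.

We count arithmetic operations, comparisons, square roots, sines, cosines and memory accesses at unit cost. Constants $c,C$ and implied constants depend only on $d,r,B$ and on the period $\ell$ introduced below. The algorithm knows these parameters. Exponents of logarithms depend only on $d$.

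## 3. Existence of the solution and the family of extremals

In this section the data are regular. Let $L_*$ be a constant bounding the cost of every straight segment in $Q$. Since $\beta\ge1$ and $g\ge I$, the cost of a road bounds both its length and its Euclidean length. Denote the Christoffel form of $g$ by $\Gamma$, and put
$$f(x,s)=\nabla\beta(x)+s\nabla\alpha(x).$$

**Lemma 1.** *Every $a\in Q$ is joined to $b$ by an optimal road, whose length is at most $L_*$. Any optimal road, parametrized by length $s\in[0,L]$, is of class $C^2$ and satisfies*
$$\nu\bigl(\ddot y+\Gamma(\dot y,\dot y)\bigr)=g^{-1}f-(f\cdot\dot y)\dot y,\qquad \nu(s)=\beta(y)+s\alpha(y)+\int_s^L\alpha(y).\tag{3}$$

*Proof.* Parametrize a minimizing sequence by length. By the Arzelà–Ascoli theorem we may assume that the lengths converge to some $T$ and the curves converge uniformly to a curve $y$. The limit is 1-Lipschitz for the distance defined by $g$, so $\dot\sigma\le1$ and $\sigma(t)\le t$. Hence
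$$J(y)\le\int_0^T\bigl(\beta(y)+t\alpha(y)\bigr)dt=V(a).$$
The length of $y$ is at most $V(a)\le L_*$.

Now let $y$ be optimal with $|\dot y|_g=1$, and let $u$ be a smooth variation vanishing at the ends. The first variation of the speed is
$$\vartheta=\dot y^Tg\dot u+\tfrac12\sum_ku_k\,\dot y^T(\partial_kg)\dot y,$$
and that of $\sigma(s)$ is $\int_0^s\vartheta$. By Fubini's theorem, the first variation of $J$ is $\int_0^L(f\cdot u+\nu\vartheta)\,ds$. It vanishes, so in the sense of distributions
$$\frac d{ds}(\nu g\dot y)_k=f_k+\frac\nu2\,\dot y^T(\partial_kg)\dot y .$$
The right side is bounded, and $\nu\ge1$ is Lipschitz. Thus $\dot y$ is Lipschitz, and the equation then gives $y\in C^2$. Substituting $\dot\nu=f\cdot\dot y$ yields (3). ∎

**Remark 1.** Suppose that the part $0\le s\le s_1$ of an optimal road is itself optimal. It then also satisfies (3) with $\nu$ reduced by $\int_{s_1}^L\alpha(y)$. Subtracting the two equations shows that either this integral vanishes or the part is a geodesic of $g$. So the position alone is in general not a sufficient state for Bellman's principle.

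We follow (3) backwards from $b$. Put $t=L-s$ and $\mu=1/\nu$, and let $q$ be the accumulated cost. Then
$$\begin{aligned}
&\dot x=v,\qquad \dot v=-\Gamma(v,v)+\mu\bigl(g^{-1}f-(f\cdot v)v\bigr),\\
&\dot\mu=-\mu^2f\cdot v,\qquad \dot s=-1,\qquad \dot q=\beta+s\alpha .
\end{aligned}\tag{4}$$
We write this as $\dot z=F(z)$, where $z=(x,w)$ and $w=(v,\mu,s,q)\in\mathbb R^{d+3}$. For a parameter
$$\xi=(\omega,L)\in\Xi=\partial Q\times[0,L_*],$$
let $z(t;\xi)$ be the solution with initial state
$$x=b,\quad v=\frac{\omega}{|\omega|_{g(b)}},\quad \mu=\frac1{\beta(b)+L\alpha(b)},\quad s=L,\quad q=0.\tag{5}$$
The set $\Xi$ is a union of $2d$ boxes of dimension $d$.

**Lemma 2.** *The solutions $z(t;\xi)$ exist for $0\le t\le L$, are uniformly bounded, and satisfy $|v|_g=1$. The extremal $y_\xi(s)=x(L-s;\xi)$ is a road ending at $b$, with cost $q(L;\xi)$ and $|\ddot y_\xi|\le C$. Every optimal road from a point of $Q$ to $b$ is one of the $y_\xi$.*

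*Proof.* The quantity $E=v^Tgv$ satisfies $\dot E=2\mu(f\cdot v)(1-E)$, so $E\equiv1$. The variable $\mu$ remains positive, and differentiation shows that
$$1/\mu=\beta(x)+s\alpha(x)+\int_0^t\alpha(x)\ge1\qquad(0\le t\le L).$$
All variables are therefore bounded, which gives existence and the bound on $\ddot y_\xi$. The last assertion follows from Lemma 1 and uniqueness for (4). ∎

Define the *end map*
$$\Psi(\xi)=\bigl(\Psi_x(\xi),\Psi_q(\xi)\bigr)=\bigl(x(L;\xi),q(L;\xi)\bigr).$$
We have shown that
$$V(a)=\min\{\Psi_q(\xi):\ \xi\in\Xi,\ \Psi_x(\xi)=a\}.\tag{6}$$
We will approximate $\Psi$, which has no singularities where optimal roads compete, and take the minimum only at the end.

## 4. Multiscale shooting scheme

In this section and in Section 5.1 the data are regular and *band-limited*. This means that $\alpha$, $\beta$ and the entries of $g$ are trigonometric polynomials of period $\ell$ and degree at most $n\ge1$ in each variable, given by their coefficients. The required accuracy is $\delta\in(0,1/2)$.

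### 4.1. Scales and local approximations

Let
$$S=\{z(t;\xi):\ \xi\in\Xi,\ 0\le t\le L\}.$$
By Lemma 2 there are constants $W$ and $0<\kappa\le1/3$ such that $\|w\|\le W$ and $3\kappa\le\|v\|\le1$ on $S$.

For a signed coordinate vector $e$, put $F_e=F/(e\cdot v)$ and denote its flow by $T^e_u$. This flow follows the trajectories of (4) and increases $e\cdot x$ by exactly $u$.

Let $H=c_0/n$, where $c_0\le\kappa/2$ is a small constant. Consider the convex complex domains
$$U=\{\|\operatorname{Im}x\|<H,\ \|w\|<W+1\},\qquad U_e=U\cap\{\operatorname{Re}(e\cdot v)>\kappa\}.$$
For a trigonometric polynomial $p$ of degree at most $n$, Bernstein's inequality [18] states that $\sup|\partial_ip|\le(2\pi n/\ell)\sup|p|$ on $\mathbb R^d$. By Taylor expansion, the data and their derivatives up to order two are therefore bounded for $\|\operatorname{Im}x\|<H$, uniformly in $n$. For small $c_0$ the same is true of $g^{-1}$. Hence $F$ on $U$ and $F_e$ on $U_e$ are holomorphic, bounded by $K$ and $K$-Lipschitz, for a constant $K\ge1$ independent of $n$.

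Put $\lambda=\kappa/(8K)$. Let $M$ be the least nonnegative integer for which $h=2^{-M}\lambda$ satisfies
$$(3M+8)Kh\le H.\tag{7}$$
Then $1\le M\le C\log(2n)$ and $c/(nM)\le h\le1/n$. For $0\le j\le M$ define
$$\tau_j=2^jh,\qquad \rho_j=2^{M-j}h,\qquad\text{so that}\quad \tau_j\rho_j=\lambda h.\tag{8}$$
Partition the real state space into *cells of level $j$*: grid boxes with side $h$ in each coordinate of $x$ and side $\rho_j$ in each coordinate of $w$. They will be used for steps of length $\tau_j$. Thus shorter steps use coarser cells in $w$.

Finally, let $D=\lceil C_1\log^2(2n/\delta)\rceil$ and $\Lambda=D^{2d+3}$. For any prescribed constant $C$, a sufficiently large $C_1$ ensures that
$$(CD)^{CM}2^{-D}\le\min(h,\delta).\tag{9}$$

**Lemma 3.** *(a) Let a function of at most $2d+3$ variables be holomorphic and bounded by a constant in a polydisc. Take a concentric real box whose sides are at most half the corresponding radii. Suppose the values at its tensor Chebyshev nodes, $D$ per variable, are known with error $\epsilon$. Then their interpolant has error at most $\Lambda(\epsilon+C4^{-D})$ on the box.*

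*(b) After $n^dD^{O(1)}$ preliminary operations, the following can be done in $D^{O(1)}$ operations. Given a real state whose open $H$-neighborhood lies in $U$ (respectively $U_e$), and whose position lies in a fixed bounded set, compute a polynomial in $u$ that approximates its trajectory under $F$ (respectively $F_e$) for $|u|\le h$ with error $C4^{-D}$.*

*Proof.* (a) By Cauchy's estimates, the Taylor polynomial of degree less than $D$ in each variable has error $O(4^{-D})$ on the box. Interpolation reproduces this polynomial. The norm of the interpolation operator is at most $\Lambda$, since the one-dimensional Lebesgue constant is at most $1+\frac2\pi\log D\le D$ [19].

(b) Take a periodic grid whose number of nodes per axis is a power of two in $(2n,4n]$. With $O(D^d)$ fast Fourier transforms, compute at every node the Taylor polynomials, of degree less than $D$ in each variable, of the data and their first derivatives. By Bernstein's inequality their errors at complex distance $O(1/n)$ are $O(C^D/D!)=O(4^{-D})$.

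For the given state, substitute the polynomials of the nearest node into the field. This gives a rational field of degree $O(D)$. In the $H$-neighborhood it differs from the true field by $O(4^{-D})$, so it is bounded by $2K$. Its trajectory is holomorphic for $|u|<H/(2K)$, and this radius exceeds $4h$ by (7). By Gronwall's inequality it is within $O(4^{-D})$ of the true trajectory. The usual power series recursion gives its first $D$ Taylor coefficients in $D^{O(1)}$ operations. Cauchy's estimates bound the remainder by $O(4^{-D})$ for $|u|\le h$. ∎

We call the procedure in (b) a *direct step*.

### 4.2. The algorithms

The first algorithm approximates $T^e_{\tau_j}z$. Its tables are shared by all calls and are built only when needed.

> **Algorithm 1.** $\mathrm{Step}(j,e,z)$
>
> 1. If $j=0$, return the result of a direct step of length $h$ for $F_e$.
> 2. Find the cell $P$ of level $j$ containing $z$.
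> 3. If no table is stored for $(j,e,P)$, compute $\mathrm{Step}\bigl(j-1,e,\mathrm{Step}(j-1,e,p)\bigr)$ at every Chebyshev node $p$ of $P$. Store the interpolant of these values as the table.
> 4. Return the value of the stored interpolant at $z$.

The second algorithm approximates $\Psi(\xi)$. It starts steps of level $j$ only near the hyperplanes $e\cdot x\in\tau_j\mathbb Z$, so that different extremals request the same tables.

> **Algorithm 2.** $\mathrm{Trace}(\xi)$
>
> 1. Let $\hat z=(\hat x,\hat v,\hat\mu,\hat s,\hat q)$ be the state (5).
> 2. While $\hat s\ge h/\kappa$, perform the following *stage*.
>    - Choose $e$ maximizing $e\cdot\hat v$, and an integer $k$ nearest to $e\cdot\hat x/h$.
>    - Let $u$ be the largest multiple of $h$ not exceeding $\min(\lambda,\kappa\hat s)$.
>    - Split $[kh,kh+u]$ into maximal dyadic intervals $[i\tau_j,(i+1)\tau_j]$.
>    - For each of them, from left to right, set $\hat z\leftarrow\mathrm{Step}(j,e,\hat z)$.
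> 3. Follow $F$ for time $\hat s$ by $O(1)$ direct steps, and return $(\hat x,\hat q)$.

The splitting has at most two intervals of each length, so a stage makes at most $2(M+1)$ calls.

## 5. Convergence and complexity of the algorithm

### 5.1. Band-limited data

Interpolation nodes do not lie on extremals, and the recursion moves further from the extremals at each level. We must control this drift, both for accuracy and to count the tables.

Call two states *$(X,Y)$-close* if their $x$-components differ by at most $X$ and their $w$-components by at most $Y$, in the maximum norm. Put
$$X_j=3(M-j+1)h .$$
Then $X_j\le3\rho_j$ and $h\le\rho_j\le\lambda$.

A state $z^*$ is *admissible for $(j,e)$* if

- $T^e_uz^*$ lies in $S$ and satisfies $e\cdot v\ge2\kappa$ for all $0\le u\le\tau_j$;
- $e\cdot x^*$ is within $2h$ of $\tau_j\mathbb Z$.

For $j\ge1$, both $z^*$ and $T^e_{\tau_{j-1}}z^*$ are then admissible for $(j-1,e)$. A call $\mathrm{Step}(j,e,z)$ is *legal* if $z$ is real and $(X_j,3\rho_j)$-close to a state admissible for $(j,e)$.

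**Lemma 4.** *Let $z^*$ be admissible for $(j,e)$. Let a complex state $z$ be $(X,Y)$-close to it, where $X\le X_j+3h$ and $X\le Y\le6\rho_j$. Then for $0\le u\le\tau_j$ the state $T_u^ez$ exists, lies in $U_e$, and is $(X+h,\frac54Y)$-close to $T^e_uz^*$.*

*Proof.* As long as the trajectory stays in $U_e$, Gronwall's inequality bounds the full difference by
$$\exp(K\lambda)Y\le\tfrac54Y\le\tfrac{15}2\lambda<\kappa .$$
Integrating the equation for $x$ and using (8), we bound the difference of the positions by
$$X+\tfrac{15}2K\tau_j\rho_j\le X+h\le(3M+7)h<H.$$
These bounds keep the trajectory in a compact subset of $U_e$, so it continues up to $u=\tau_j$. ∎

**Lemma 5.** *A legal call $\mathrm{Step}(j,e,z)$ generates only legal calls and returns $T^e_{\tau_j}z$ with error at most $2^{-D}$.*

*Proof.* We prove by induction the error bound $\epsilon_j=C(4\Lambda)^j4^{-D}$. By (9), $\epsilon_j\le2^{-D}\le h$.

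For $j=0$ we have $\|w\|\le W+3\lambda$ and $e\cdot v\ge2\kappa-3\lambda\ge\frac32\kappa$. Since $H\le\kappa/2$, Lemma 3(b) applies.

Let $j\ge1$, and let $z^*$ be an admissible state for the call. A node $p$ of the cell containing $z$ is $(X_j+h,4\rho_j)$-close to $z^*$, so the inner call is legal. By Lemma 4, $T^e_{\tau_{j-1}}p$ is $(X_j+2h,5\rho_j)$-close to $T^e_{\tau_{j-1}}z^*$. The computed value has error at most $h$. Its distance from $T^e_{\tau_{j-1}}z^*$ is therefore within
$$(X_j+3h,\,6\rho_j)=(X_{j-1},\,3\rho_{j-1}),$$
and the outer call is legal too.

By Lemma 4, the trajectories of both the exact and the computed intermediate state stay in $U_e$ during the second half of the step. Their difference grows by a factor of at most $5/4$. So the value obtained at $p$ differs from $T^e_{\tau_j}p$ by at most $3\epsilon_{j-1}$.

Consider the polydisc concentric with the cell, with radii $2h$ in $x$ and $2\rho_j$ in $w$. All its points are $(X_j+3h,6\rho_j)$-close to $z^*$. By Lemma 4, $T^e_{\tau_j}$ is holomorphic and bounded there. Lemma 3(a) bounds the error on the whole cell by $\Lambda(3\epsilon_{j-1}+C4^{-D})\le\epsilon_j$. The table does not depend on which call created it, so the bound also holds when it is reused. ∎

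The next lemma is where the additional dimension is saved.

**Lemma 6.** *At each level, all legal calls together use $O(Mh^{-d})$ tables.*

*Proof.* Fix $j$ and $e$. Cover $\Xi$ by $O(\rho_j^{-d})$ sets of diameter at most $\rho_j$, and cover $[0,L_*]$ by $O(1)$ intervals of length $\lambda$. Group the admissible states $z(t;\xi)$ according to

- the set containing $\xi$;
- the interval containing $t$;
- a point of $\tau_j\mathbb Z$ within $2h$ of $e\cdot x$.

Since $S$ is bounded, there are $O(\rho_j^{-d}\tau_j^{-1})$ groups.

Each group has diameter $O(\rho_j)$. Indeed, let $z(t;\xi)$ and $z(t';\xi')$ belong to it, with $t\le t'$. Both solutions are defined on $[0,t]$, and Gronwall's inequality gives $\|z(t;\xi)-z(t;\xi')\|\le C\rho_j$. On $[t,t']$ the second solution satisfies $e\cdot v\ge2\kappa-K\lambda\ge\kappa$. Hence
$$\kappa(t'-t)\le e\cdot\bigl(x(t';\xi')-x(t;\xi')\bigr)\le4h+C\rho_j .$$
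Thus $t'-t=O(\rho_j)$, and the claim follows because $F$ is bounded.

Now count the cells that contain a point $(X_j,3\rho_j)$-close to a given group. There are $O(1)$ choices in the coordinates of $w$, and $O(M)$ choices in the coordinate $e\cdot x$. In each of the other $d-1$ coordinates of $x$ there are $O(\rho_j/h)$ choices. By (8), the total is at most a constant times
$$\rho_j^{-d}\,\tau_j^{-1}\,M\Bigl(\frac{\rho_j}h\Bigr)^{d-1}=\frac{M}{\tau_j\rho_j\,h^{d-1}}=\frac M{\lambda h^d}.\qquad∎$$

**Lemma 7.** *For every $\xi\in\Xi$, Algorithm 2 makes $O(M^2)$ calls of Algorithm 1, not counting recursive ones. All of them are legal, and the result differs from $\Psi(\xi)$ by $O(M^22^{-D})$.*

*Proof.* Let $z^*$ be the state obtained by performing the same steps exactly. We show by induction that $z^*$ lies on the trajectory $z(\cdot\,;\xi)$ and that $\|\hat z-z^*\|\le h$.

At the start of a stage,
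$$e\cdot v^*\ge3\kappa-2h\ge\tfrac{11}4\kappa,\qquad \hat s\ge3h,\qquad \tfrac23\hat s\le s^*\le\tfrac43\hat s .$$
During the stage $e\cdot v^*$ changes by at most $K\lambda=\kappa/8$, so it stays in $[2\kappa,1]$. Consequently $s^*$ decreases by an amount between $u$ and $u/(2\kappa)\le\hat s/2$. It stays positive, and the exact trajectory remains in $S$.

Initially $|e\cdot x^*-kh|\le2h$, and every exact step advances $e\cdot x^*$ by the length of its dyadic interval. So every step starts from an admissible exact state. The call is legal as long as $\|\hat z-z^*\|\le h$.

We have $u\ge\frac12\min(\lambda,\kappa\hat s)$. Each stage therefore reduces $s^*$ by at least $\min(\lambda/2,\kappa s^*/3)$. Stages occur only when $s^*\ge2h$, so there are $O(M)$ of them.

By Lemmas 4 and 5 and Gronwall's inequality, a call of level $j$ turns an error $\epsilon$ into at most $\exp(K\tau_j)\epsilon+2^{-D}$. The step lengths sum to at most $L_*$. Hence the error is always $O(M^22^{-D})$, which is at most $h$ by (9). This closes the induction.

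In the last line of the algorithm, both the state and the remaining time have error $O(M^22^{-D})$. Lemma 3(b) gives the same bound for the result. ∎

To take the minimum in (6), we use the following result of Renegar [16]. *Whether $k$ polynomial inequalities of degree at most $m\ge2$ in $d$ real variables have a common solution can be decided with $(km)^{O(d)}$ arithmetic operations and comparisons.*

Call a set *$1/n$-separated* if its distinct points are at distance at least $1/n$. A single point and the grid $Q\cap n^{-1}\mathbb Z^d$ are examples.

**Theorem 1.** *Let $(g,\alpha,\beta)$ be regular and band-limited, with period $\ell$ and degree at most $n$. Let $G\subset Q$ be $1/n$-separated, and let $0<\delta<1/2$. The values $V(a)$, $a\in G$, can be computed deterministically with error at most $\delta$ in a total of*
$$O\bigl(n^d\log^C(2n/\delta)\bigr)$$
*operations. For any $a\in G$, a further $O(n\log^C(2n/\delta))$ operations produce a piecewise polynomial road from $a$ to $b$ of cost at most $V(a)+\delta$.*

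*Proof.* Put $\eta=\min(h,\delta/C_2)$, where $C_2$ is a large constant.

*Approximation of the end map.* Divide $\Xi$ into $O(h^{-d})$ boxes with sides at most $ch$. After rescaling time, $\Psi$ is obtained by solving $\dot z=LF(z)$ on $[0,1]$. The initial state (5) is holomorphic in $\xi$, with bounded derivatives, in a fixed complex neighborhood of each of the $2d$ boxes forming $\Xi$.

By Gronwall's inequality, a complex change $\Delta\xi$ of the parameter changes the solution by $O(\|\Delta\xi\|)$ as long as it stays in $U$. For small $c$, it follows that $\Psi$ is holomorphic, bounded and Lipschitz in the polydisc of radius $2ch$ about the center of each box.

Run Algorithm 2 at the $D^d$ Chebyshev nodes of each box $P$, and interpolate. By Lemmas 3(a) and 7 and by (9), the resulting polynomial $\hat\Psi$ satisfies
$$\|\hat\Psi-\Psi\|\le\eta\quad\text{on }P.\tag{10}$$

By Lemmas 5–7, $O(M^2h^{-d})$ tables are built, and each makes $2D^{2d+3}$ calls. Locate cells by binary search and keep the tables in a balanced search tree. Then each call and each interpolation takes $D^{O(1)}$ operations, apart from its recursive calls. The total is $h^{-d}D^{O(1)}$.

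*Selection of the optimum.* For a box $P$ and a point $a\in G$, put
$$E(P,a)=\{\xi\in P:\ \|\hat\Psi_x(\xi)-a\|\le\eta\}.$$
This set is empty unless $a$ is within $O(h)$ of the value of $\hat\Psi_x$ at the center of $P$. Since $h\le1/n$, only $O(1)$ points of $G$ must be examined for each box. They are found by sorting $G$ into grid cubes of side $1/n$.

For each such pair, test whether $E=E(P,a)$ is empty. If it is not, use bisection to find a number $\theta$ with
$$\min_E\hat\Psi_q\le\theta\le\min_E\hat\Psi_q+\eta .$$
Then halve $P$ repeatedly to find a box with sides at most $\eta$ that meets $E\cap\{\hat\Psi_q\le\theta\}$. This takes $O(\log(1/\eta))$ applications of Renegar's theorem, each costing $D^{O(1)}$ operations.

For each $a$, let $\hat V(a)$ be the smallest $\theta$ found, and let $\xi_a$ be the center of the corresponding small box. By (10), a minimizer in (6) belongs to one of the sets $E(P,a)$, and therefore $\hat V(a)\le V(a)+2\eta$. By (10) and the Lipschitz continuity of $\Psi$,
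$$\|\Psi_x(\xi_a)-a\|\le C\eta,\qquad J(y_{\xi_a})=\Psi_q(\xi_a)\le\hat V(a)+C\eta.\tag{11}$$

*Construction of the road.* Integrate (4) for $\xi_a$ by $O(1/h)$ direct steps. This gives a piecewise polynomial velocity $\hat v$ with error $O(4^{-D}/h)$, which is at most $\eta$. Reverse the curve $b+\int_0^t\hat v$, and join $a$ to its starting point by a segment. By (11), the resulting road $\hat y$ arises from $y_{\xi_a}$ by the two operations in (P). Hence
$$V(a)\le J(\hat y)\le\hat V(a)+C\eta\le V(a)+(C+2)\eta .$$
For large $C_2$ this proves both assertions. ∎

### 5.2. Data of finite smoothness

We can now prove the main result.

**Theorem 2.** *Let $d\ge2$, $r\ge2$ and $n\ge2$ be integers, let $(\varphi,\alpha,\beta)\in\mathcal F(r,B)$, and let $G\subset Q$ be $1/n$-separated. There is a deterministic algorithm that reads the values of the data at $O(n^d)$ nodes of a uniform grid and, in $O(n^d\log^Cn)$ operations, computes numbers $\hat V(a)$ with*
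$$\max_{a\in G}|\hat V(a)-V(a)|\le Cn^{-r}.$$
*For any $a\in G$, a further $O(n\log^Cn)$ operations produce a piecewise polynomial road from $a$ to $b$ of cost at most $V(a)+Cn^{-r}$.*

*Proof.* We may assume that $n$ exceeds a suitable constant.

*Replacement of the data.* Put $R=\lceil L_*\rceil+3$, $\Omega=[-R,R]^d$ and $\ell=2R+2$. Fix a sufficiently smooth piecewise polynomial cutoff $0\le\chi\le1$ that equals $1$ on $\Omega$ and is supported in $(-R-1,R+1)^d$. Extend $\chi\varphi$, $\chi\alpha$ and $1+\chi(\beta-1)$ with period $\ell$.

Let $\mathcal K_n(t)=\sum_{|j|<n}(1-|j|/n)\exp(2\pi ijt/\ell)$ be the Fejér kernel. In each variable apply the discrete de la Vallée Poussin operator
$$p\ \mapsto\ \frac1{\ell n}\sum_{k=0}^{\ell n-1}p(k/n)\,(2\mathcal K_{2n}-\mathcal K_n)(\,\cdot-k/n).$$
Denote the tensor product by $\mathcal P$. It reproduces trigonometric polynomials of degree at most $n$, and its values have degree less than $2n$. Its uniform norm is at most $3^d$, because the Fejér kernels are nonnegative with discrete mean $1$. The coefficients of $\mathcal Pp$ are found by the fast Fourier transform.

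Let $p$ be periodic and bounded in $C^k$. Jackson's theorem, in its simultaneous form, gives a trigonometric polynomial $p_n$ of degree at most $n$ with $\|p-p_n\|_{C^j}\le Cn^{j-k}$ for $0\le j\le k$. (One may convolve $p$ with a rescaled Schwartz function whose Fourier transform has compact support and equals $1$ near the origin.) Applying Bernstein's inequality to $\mathcal Pp-p_n=\mathcal P(p-p_n)$, we obtain
$$\|p-\mathcal Pp\|_{C^j}\le Cn^{j-k},\qquad0\le j\le k.\tag{12}$$

Apply $\mathcal P$ to the three periodic functions, and add $Cn^{-r}$ to the two costs. We get $\tilde\varphi$, $\tilde\alpha\ge0$ and $\tilde\beta\ge1$. Put $\tilde g=I+\nabla\tilde\varphi\nabla\tilde\varphi^T$. By (12), the triple $(\tilde g,\tilde\alpha,\tilde\beta)$ is regular with a bound independent of $n$, and it has degree at most $4n$. On $\Omega$,
$$|\tilde\varphi-\varphi|+|\tilde\alpha-\alpha|+|\tilde\beta-\beta|\le Cn^{-r},\qquad|\nabla(\tilde\varphi-\varphi)|\le Cn^{1-r}.\tag{13}$$
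Tildes will mark all quantities formed from the new data.

*Comparison of the costs.* Let $y:[0,T]\to\Omega$ satisfy $T\le C$, $c\le|\dot y|\le1$ and $|\ddot y|\le C$. We claim that
$$|\tilde J(y)-J(y)|\le Cn^{-r}.\tag{14}$$
Put $\phi=\varphi\circ y$ and $\zeta=(\tilde\varphi-\varphi)\circ y$. Taylor's formula gives
$$\dot{\tilde\sigma}=\bigl(|\dot y|^2+(\dot\phi+\dot\zeta)^2\bigr)^{1/2}=\dot\sigma+\frac{\dot\phi}{\dot\sigma}\,\dot\zeta+O(\dot\zeta^2).$$
The coefficient $\dot\phi/\dot\sigma$ has a bounded derivative. Integrating by parts and using (13), we find, uniformly on $[0,T]$,
$$\tilde\sigma-\sigma=O(n^{-r}+n^{2-2r})=O(n^{-r}).$$
Now write
$$J(y)=\int\beta(y)\,d\sigma+\frac12\int\alpha(y)\,d(\sigma^2).$$
The functions $\alpha\circ y$ and $\beta\circ y$ are Lipschitz. Another integration by parts shows that replacing $\sigma$ by $\tilde\sigma$ changes this expression by $O(n^{-r})$. By (13), so does replacing $\alpha,\beta$ by $\tilde\alpha,\tilde\beta$. This proves (14).

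*Conclusion.* An optimal road for $J$ lies in $\Omega$, and by Lemma 2 it satisfies the hypotheses of (14). Hence $\tilde V(a)\le V(a)+Cn^{-r}\le L_*+1$. An optimal road for $\tilde J$ then lies in $\Omega$ too, and (14) gives $V(a)\le\tilde V(a)+Cn^{-r}$.

Apply Theorem 1 to the new data with $\delta=n^{-r}$. This gives the required values. By (11), the selected extremal $\tilde y$ has $\tilde J(\tilde y)\le\tilde V(a)+\delta\le L_*+2$, so it lies in $\Omega$. The output road $\hat y$ arises from $\tilde y$ by the operations in (P), with $\eta\le\delta$. Using (P) for the original data and then (14), we obtain
$$J(\hat y)\le J(\tilde y)+C\delta\le\tilde J(\tilde y)+Cn^{-r}\le V(a)+Cn^{-r}.\qquad∎$$

**Remark 2.** For $\alpha=\varphi=0$, the function $V$ is the travel time from a point source, that is, the solution of $|\nabla V|=\beta$ with $V(b)=0$. Theorem 2 approximates it with order $r$ at every grid node, including nodes on the cut locus.

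## 6. Lower bounds

An algorithm may now choose its sample points adaptively, and each sample may reveal the data together with their derivatives. The proofs use the classical method of hiding bumps between the samples [17].

**Theorem 3.** *For all integers $d,r\ge2$ there are $B_0$ and $c>0$ with the following property. Let $B\ge B_0$, $b=(1,0,\dots,0)$ and $a=-b$. Every deterministic algorithm that estimates $V(a)$ from at most $N\ge1$ samples has error at least $cN^{-r/d}$ on some data in $\mathcal F(r,B)$. The same bound holds for the excess cost $J(\hat y)-V(a)$ of an algorithm that returns a road $\hat y$.*

*Proof.* Take $\varphi=\alpha=0$ and
$$\beta_0(x)=\frac8{1+|x|^2}+\chi_0(x),$$
where $\chi_0\ge0$ is smooth, vanishes for $|x|\le1$ and equals $1$ for $|x|\ge2$. Then $\beta_0\ge1$. Put $B_0=\|\beta_0\|_{C^r}+1$.

The first term of $\beta_0$ defines the metric of a sphere of radius $4$ in stereographic coordinates. The points $a$ and $b$ are antipodal, and the unit ball is a hemisphere. Thus every road from $a$ to $b$ costs at least $4\pi$, and every meridian from $a$ to $b$ inside the unit ball costs exactly $4\pi$.

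Fix a cube $Q_0\subset\{|x|<1/2\}$. Integration in spherical polar coordinates about $a$ shows that for each continuous $\psi\ge0$ supported in $Q_0$, one of these meridians satisfies
$$\int\psi\,ds\ge c\int_{Q_0}\psi\,dx.\tag{15}$$

Run the algorithm on $\beta_0$. If it returns a road longer than $4\pi+1$, its excess cost exceeds $1$ and we are done. Otherwise divide $Q_0$ into $k^d$ equal cubes, where $k=\lceil CN^{1/d}\rceil$. At most $N$ cubes have a sample point in their interior. The returned road, if there is one, meets $O(k)$ cubes. Since $d\ge2$, for large $C$ at least half of the cubes are of neither kind.

In the interior of each such cube, place a translate of a fixed smooth nonnegative bump, rescaled to width $c/k$ and height $ck^{-r}$. The sum $\psi$ satisfies $\|\psi\|_{C^r}\le1$ and $\int\psi\ge ck^{-r}$. Since $\beta_0\ge4$ on $Q_0$, the cost $\beta_1=\beta_0-\psi$ satisfies (2).

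The algorithm receives the same answers for $\beta_0$ and $\beta_1$, so it gives the same output. By (15), the optimal cost for $\beta_1$ is at most $4\pi-ck^{-r}$. A returned number is therefore wrong by at least $ck^{-r}/2$ in one of the two cases. A returned road avoids the support of $\psi$, so it still costs at least $4\pi$ for $\beta_1$. ∎

Theorems 2 and 3 together determine the complexity.

**Corollary.** *For integers $d,r\ge2$ and $B\ge B_0$, the deterministic worst-case number of samples and operations needed to find a $\delta$-optimal road on $\mathcal F(r,B)$ lies between $c\,\delta^{-d/r}$ and $C\delta^{-d/r}\log^C(1/\delta)$ for all small $\delta$.*

The last statement shows that smoothness in the built length would not by itself suffice for Theorem 2.

**Proposition 1.** *Let $\varphi=0$ and $b=0$, and replace $\beta(x)+s\alpha(x)$ in (1) by an arbitrary unit cost $p(x,s)\ge1$ with $\|p\|_{C^r}\le3$. Every deterministic algorithm using $N$ samples of $p$, where $1\le N\le cn^{d+1}$, has worst-case error at least $cN^{-r/(d+1)}$ on the grid $Q\cap n^{-1}\mathbb Z^d$.*

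*Proof.* Run the algorithm on $p\equiv2$, for which $V(a)=2|a|$. Fix a closed cube in the set $\{(x,s):x\ne0,\ s>0,\ |x|+s<1\}$. As above, construct in it a sum $\psi\ge0$ of bumps that vanishes near the samples and satisfies $\|\psi\|_{C^r}\le1$ and $\int\psi\ge ck^{-r}$, where $k$ has order $N^{1/(d+1)}$.

The lifted straight roads $s\mapsto(a-sa/|a|,\,s)$, $0<|a|<1$, foliate this set smoothly. So the integral $I(a)$ of $\psi$ along one of them is at least $ck^{-r}$. The function $I$ is $Ck^{1-r}$-Lipschitz, and $k/n$ is small by the assumption on $N$. Hence $I(a')\ge ck^{-r}/2$ at a nearest grid node $a'$. The algorithm cannot distinguish $p=2$ from $p=2-\psi$, while their optimal costs at $a'$ differ by at least $I(a')$. ∎

## 7. Conclusion

For terrains and costs satisfying (2), a road within $\delta$ of the global optimum can be found in $\delta^{-2/r}$ operations up to logarithms, and no deterministic method has a smaller worst-case exponent. The same work gives the optimal costs from a whole grid of starting points. The lower bound already holds without delivery costs. Hauling materials along the road therefore leaves the complexity exponent unchanged, although it invalidates dynamic programming on the position alone.

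These results are asymptotic. Our constants grow exponentially with the smoothness bounds through Gronwall's inequality, the powers of the logarithm are large, and we have not tested the scheme numerically. The proof needs a Lipschitz field in (4) and a single $d$-parameter family of extremals. It does not cover the merely $C^1$ costs allowed in [1], forbidden regions, or a requirement that the road be a graph over one coordinate.
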